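# Compositional Models without Their Order: learning shallow positive networks in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper shows that a shallow positive compositional model, or Bayesian network, can be learned without finding its order. Suppose that all conditional probabilities are bounded below by a constant, every variable has boundedly many parents and children, and the depth is logarithmic. Then a sampler close to the model in total variation can be constructed from data in polynomial time. The graph need not be known, and faithfulness is not assumed. The bound on depth can be replaced by the condition that the influences of the parents of each variable sum to at most a constant below one. The proof rests on a new mixing bound for the Gibbs sampler, for which both thresholds are sharp.

**Keywords:** Multidimensional model, Bayesian network, Distribution learning, Gibbs sampler.

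## 1 Introduction

A compositional model is given by low-dimensional distributions together with an order in which to compose them. Jiroušek [13] showed that the order matters only through the box-markers of the *persegram*, and that conditional independences can be read from its trails. When the order is known, a model of bounded dimension is easy to estimate and to sample from. Data, however, come without an order. We ask whether one can still construct, in polynomial time, a sampler for the distribution that produced them.

For networks with boundedly many parents per variable, polynomially many observations suffice [6], but the known algorithms attaining this bound take exponential time [7]. Several forms of the problem of finding the network are NP-hard [8, 4]. Polynomial algorithms exist for trees [9], for bounded treewidth [18] and for a known chordal skeleton [5]. Others rely on faithfulness or further identifiability conditions [23, 11]. A positive network of bounded degree can also be learned as an unnormalized Markov field [1, 14]. This does not by itself give a sampler, because sampling from such fields is NP-hard in general [22].

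In the present paper we attach to a positive network a number $R$, its *resistance*, defined in terms of its directed trails. Theorem 1 says that the Gibbs sampler, which makes no use of the order, has relaxation time at most $64n^3R^4$. Theorem 2 turns this into a learning algorithm. For a fixed positivity constant and a fixed bound on the number of parents, the algorithm is polynomial for

- networks of logarithmic depth with boundedly many children per variable;
- networks of any depth with boundedly many children per variable and total parental influence at most a constant $\rho<1$;
- with high probability, all networks whose graph is contained in a sparse random acyclic graph.

We know of no earlier polynomial bound covering any of these classes. Theorem 3 shows that the first two thresholds cannot be improved for the Gibbs sampler.

The closest mixing result is that of Berger, Kenyon, Mossel and Peres [3]. They obtain polynomial relaxation at all temperatures on regular trees and certain hyperbolic graphs, using logarithmic cutwidth. Our networks may have linear treewidth. For Gibbs states of shallow quantum circuits, [2] gives a bound exponential in the size of a light cone. At bounded degree, our bound is exponential only in the depth.

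Our proof combines Sinclair's flow method [21] with depth-first recomputation, familiar from pebble games [19]. Learning the full conditionals and running a Gibbs sampler on them is the dependency network procedure of [12]. Starting a learned chain at a data point was analysed in [15].

## 2 Probabilistic compositional models

We consider variables $X_1,\dots,X_n$, each with finitely many values and at least two. For a distribution $\pi$ of the variables $X_K$ and for $L\subseteq K$, the symbol $\pi^{\downarrow L}$ denotes the marginal. Strictly positive distributions $\pi_1(K_1),\dots,\pi_s(K_s)$ define the model

$$\kappa=\pi_1\triangleright\dots\triangleright\pi_s=\prod_{j=1}^s\frac{\pi_j}{\pi_j^{\downarrow K_j\cap(K_1\cup\dots\cup K_{j-1})}} .$$

Its persegram has a row for each variable and a column for each $\pi_j$, with a marker wherever the variable belongs to $K_j$. The first marker in a row is a *box-marker*, and the others are *bullets*. By the *height* of the persegram we mean the greatest length of a sequence of columns in which each column has a bullet in the row of a box-marker of the preceding one.

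Number the variables in the order in which their box-markers appear, and apply the chain rule within each column. This gives

$$\kappa(x)=\prod_{v=1}^n q_v(x_v\mid x_{pa(v)}),\qquad pa(v)\subseteq\{1,\dots,v-1\}. \tag{1}$$

The *parents* $pa(v)$ are the bullets and the earlier box-markers of the column that introduces $X_v$. We call $v$ a *child* of each of its parents.

**Definition 1** A *network* is a distribution together with a factorization (1). It is *$\gamma$-positive* if all values of all $q_v$ are at least $\gamma>0$.

In a $\gamma$-positive network, $\gamma\le 1/2$ and no variable has more than $1/\gamma$ values. If all entries of all $\pi_j$ are at least $\gamma$, the associated network is $\gamma$-positive. If all $|K_j|\le d+1$, each variable has at most $d$ parents, and at most $d$ children for each marker in its row.

**Example 1** The sequence $\pi_1(\{1,2\}),\pi_2(\{1,3\}),\pi_3(\{2,3,4\})$ has the following persegram, of height three.

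| | $\pi_1$ | $\pi_2$ | $\pi_3$ |
|---|---|---|---|
| $X_1$ | ■ | ● | |
| $X_2$ | ■ | | ● |
| $X_3$ | | ■ | ● |
| $X_4$ | | | ■ |

Its network has arcs $1\to2$, $1\to3$, $2\to4$ and $3\to4$.

One step of the *Gibbs sampler* chooses $v$ uniformly and redraws $x_v$ from $\kappa(\cdot\mid x_{-v})$, its conditional distribution given all other variables. This chain depends on $\kappa$ alone, and not on the factorization. Write $x^{v,a}$ for $x$ with $x_v$ replaced by $a$, and put

$$\mathcal E(f)=\frac1{2n}\sum_x\kappa(x)\sum_{v,a}\kappa(a\mid x_{-v})\bigl(f(x^{v,a})-f(x)\bigr)^2 .$$

The *relaxation time* $\tau$ is the least number such that $\operatorname{Var}_\kappa f\le\tau\,\mathcal E(f)$ for all real functions $f$. The transition operator $P$ is an average of orthogonal projections, so its spectrum is nonnegative. Hence the usual spectral estimate [16, Chapter 12] gives

$$d_{TV}\bigl(P^T(x,\cdot),\kappa\bigr)\le\tfrac12\,\kappa(x)^{-1/2}e^{-T/\tau}. \tag{2}$$

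## 3 Descending trails

Following Dobrushin [10], we measure the strength of an arc in total variation. We apply this to the tables $q_v$, rather than to the full conditionals.

**Definition 2** For $u\in pa(v)$, the *influence* $c_{uv}$ is the maximum of $d_{TV}(q_v(\cdot\mid y),q_v(\cdot\mid y'))$ over parent configurations $y,y'$ differing only at $u$. For all other pairs, $c_{uv}=0$. The *outflow* of $u$ is $\sum_v c_{uv}$.

The outflow never exceeds the number of children.

**Definition 3** A *descending trail* is a sequence $p=(v_0,\dots,v_j)$, $j\ge0$, in which each term is a parent of the next. The *depth* of a network is the greatest number of terms of such a trail. In a $\gamma$-positive network, the *weight* and the *resistance* of $p$ are

$$w(p)=\prod_{i=1}^j c_{v_{i-1}v_i},\qquad r(p)=\prod_{i=0}^j r(v_i),\quad\text{where}\quad r(u)=\gamma^{-2}\prod_v\Bigl(1+\frac{c_{uv}}\gamma\Bigr).$$

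The *resistance of the network* is the least $R$ such that

$$\sum_{p:\ r(p)>R}w(p)\le\frac18 .$$

From now on, all trails are descending. A one-term trail has weight $1$, so $R\ge r(u)$ for every $u$. A persegram of height $h$ with at most $d+1$ markers per column gives depth at most $(d+1)h$.

**Lemma 1** *Fix $\gamma>0$ and consider $\gamma$-positive networks.*

*(a) If the depth is at most $D$ and all outflows are at most $\Lambda$, then $R\le(\gamma^{-2}e^{\Lambda/\gamma})^D$.*

*(b) Let all outflows be at most $\Lambda$, and let $0<\rho<1$. Suppose that $\sum_u c_{uv}\le\rho$ for all $v$, or that $\sum_v c_{uv}\le\rho$ for all $u$. Then $R\le(\gamma^{-2}e^{\Lambda/\gamma})^L$ for every integer $L$ with $n\rho^L\le(1-\rho)/8$.*

*(c) Fix $b>0$ and include each arc $u\to v$, $u<v$, independently with probability $b/n$. With probability $1-O(1/n)$, every $\gamma$-positive network on a subgraph of this graph has $R\le n^2$.*

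**Proof** We have $r(u)\le\gamma^{-2}e^{\Lambda/\gamma}$, which gives (a). In (b), the trails with $j$ arcs have total weight at most $n\rho^j$. Those with more than $L$ terms therefore have total weight at most $1/8$.

For (c), observe that $c_{uv}\le1-\gamma$. Hence $r(u)\le\gamma^{-2-\deg u}$, where $\deg u$ is the out-degree in the random graph. A given increasing $k$-term sequence is a trail with probability $(b/n)^{k-1}$. The other arcs leaving any one of its terms contribute an independent factor of expectation at most $e^{b/\gamma}$. Thus

$$\mathrm E\sum_p\prod_{u\in p}\gamma^{-2-\deg u}\le\sum_{k\ge1}\binom nk\Bigl(\frac bn\Bigr)^{k-1}\bigl(\gamma^{-3}e^{b/\gamma}\bigr)^k=O(n).$$

Markov's inequality finishes the proof. □

**Example 2** Take any Boolean circuit of logarithmic depth with bounded fan-in and fan-out. Give it independent fair inputs, and let each gate err independently with probability $0.01$. By Lemma 1(a), the joint distribution of its inputs and gates has polynomial resistance. Such a circuit may be wired along an expander, so that its treewidth is linear. It may contain parity gates, which violate faithfulness. It may also broadcast one bit along a tree, which creates long-range dependence.

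**Theorem 1** *For every $\gamma$-positive network on $n$ variables with resistance $R$, the Gibbs sampler has relaxation time*

$$\tau\le64\,n^3R^4 .$$

The proof is given in the appendix, and its idea is as follows. After one variable changes, its descendants must be adapted. If this is done layer by layer, a whole layer may be out of step with its parents, and such a configuration can be exponentially improbable. We instead adapt one child, and everything that depends on it, before turning to the next child. A variable may then be adapted many times, but all unfinished work is attached to a single trail.

## 4 Learning without the order

We now come to the main result. A *sampler* is a Boolean circuit that turns independent fair bits into a configuration of the variables.

**Theorem 2** *There is an algorithm with the following property. It receives the sets of values of the variables and numbers $\gamma$, $d\ge1$, $R_0$ and $\varepsilon\in(0,1)$. It also receives independent observations from an unknown $\gamma$-positive network $\kappa$ with at most $d$ parents per variable and resistance at most $R_0$. In time polynomial in $(n/\gamma)^d$, $R_0$ and $1/\varepsilon$, it outputs a sampler whose distribution $\nu$ satisfies*

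$$\mathrm E\,d_{TV}(\nu,\kappa)\le\varepsilon .$$

**Proof** Put

$$T=\bigl\lceil64n^3R_0^4\bigl(n\ln(1/\gamma)+\ln(1/\varepsilon)\bigr)\bigr\rceil,\qquad \delta=\frac{\varepsilon}{4T}.$$

Since $\kappa(x)\ge\gamma^n$, Theorem 1 and (2) show that $T$ steps of the Gibbs sampler come within $\varepsilon/2$ of $\kappa$ from every start.

We first learn the full conditionals. Fix $v$. Let $\varphi(x)$ be the vector of indicators of all configurations of all sets $S\cup\{v\}$ with $v\notin S$ and $|S|\le d$. There are at most $n^d$ such sets, so $\|\varphi(x)\|_2\le n^{d/2}$. Define

$$\kappa_\theta(a\mid x_{-v})\ \propto\ \exp\langle\theta,\varphi(x^{v,a})\rangle .$$

The true conditional is proportional to the product of those factors in (1) that contain $x_v$. There are at most $n$ of them. Each involves at most $d$ other variables and has at most $\gamma^{-d-1}$ entries. Hence the true conditional equals $\kappa_{\theta^*}$ for some $\theta^*$ with

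$$\|\theta^*\|_2\le B:=n\gamma^{-(d+1)/2}\ln(1/\gamma).$$

The loss $-\ln\kappa_\theta(x_v\mid x_{-v})$ is convex in $\theta$ and Lipschitz with constant $G=2n^{d/2}$. For any convex $G$-Lipschitz loss, averaged stochastic gradient descent on $m$ observations has expected excess risk at most $BG/\sqrt m$ relative to the ball of radius $B$ [20, Chapter 14].

Here the excess risk is the mean Kullback–Leibler divergence between the true and the learned conditional $\hat\kappa$. Take $m=\lceil(BG)^2/\delta^4\rceil$. By the inequalities of Pinsker and Jensen,

$$\mathrm E\sum_x\kappa(x)\,d_{TV}\bigl(\kappa(\cdot\mid x_{-v}),\hat\kappa(\cdot\mid x_{-v})\bigr)\le\delta\qquad\text{for every }v. \tag{3}$$

Now take one more observation $x^0$. The output sampler starts at this fixed configuration and performs $T$ Gibbs steps with the learned conditionals.

Couple it with the true Gibbs sampler started at $x^0$. Both chains choose the same variables, and their updates are maximally coupled as long as they agree. Averaged over $x^0$, the true chain is stationary and independent of the learned conditionals. By (3), the probability that the first disagreement occurs at any given step is at most $\delta$. Therefore

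$$\mathrm E\,d_{TV}(\nu,\kappa)\le T\delta+\varepsilon/2\le3\varepsilon/4 .$$

Polynomially many bits of precision keep the total effect of rounding below $\varepsilon/4$. □

**Remark** Running the algorithm with $\varepsilon\beta$ in place of $\varepsilon$ gives $d_{TV}(\nu,\kappa)\le\varepsilon$ with probability at least $1-\beta$.

Lemma 1 and Theorem 2 immediately give the following.

**Corollary 1** *Fix $\gamma$ and $d$. Among $\gamma$-positive networks with at most $d$ parents per variable, a sampler can be learned in time polynomial in $n$ and $1/\varepsilon$ for each of these classes:*

1. *networks of depth $O(\log n)$ with bounded outflows;*
2. *networks of any depth with bounded outflows and $\sum_u c_{uv}\le\rho$ for all $v$, where $\rho<1$ is fixed;*
3. *networks of any depth with all outflows at most a fixed $\rho<1$, whatever the numbers of children;*
4. *with probability $1-O(1/n)$ over the random graph of Lemma 1(c), all networks on its subgraphs.*

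*For polylogarithmic depth and bounded outflows, the time is quasi-polynomial in $n$.*

In particular, the first case covers compositional models with table entries at least $\gamma$ whose persegram has logarithmic height and boundedly many markers in each row and column.

The next assertion shows how far the Gibbs sampler can go. Its construction is a variant of broadcasting on random layered graphs [17].

**Theorem 3** *For every $\eta\in(0,1/10]$ there is $c>0$ such that, for all large $D$, some $(\eta/2)$-positive network on $D(2D+1)$ binary variables has the following properties. Its depth is $D$, each variable has at most three parents and three children, all row and column sums of $(c_{uv})$ are at most $1+7\eta$, and $\tau\ge e^{cD}$. The bound on $\tau$ remains true when isolated variables are added.*

Thus the relaxation time can be superpolynomial at any depth $\omega(\log n)$. It can be $e^{\Omega(\sqrt n)}$ under any fixed bound greater than one on the influence sums.

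**Proof** Take $D$ layers of $m=2D+1$ variables with values $\pm1$. The first layer is uniform. Between consecutive layers, three independent random permutations assign three parents to each variable, with repetitions allowed. Given parent values $a_1,a_2,a_3$, the variable has mean

$$(1+\eta)\frac{a_1+a_2+a_3}3-2\eta\,a_1a_2a_3 .$$

This has absolute value at most $1-\eta$, and each argument has influence at most $(1+\eta)/3+2\eta$. So all properties except the bound on $\tau$ hold for every wiring.

Let $M_t$ be the average of layer $t$. With the wiring random, $(M_t)$ is a Markov chain, and

$$\mathrm E[M_{t+1}\mid M_t=z]=g(z):=(1+\eta)z-2\eta z^3 .$$

A transposition in one permutation, or a change in the randomness of one variable, changes $M_{t+1}$ by at most $4/m$. By Azuma's inequality, a deviation from $g(z)$ of size at least $s$ has probability at most $2e^{-ams^2}$, where $a>0$ is an absolute constant.

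The function $g$ is odd and increasing on $[-1,1]$, and $|g(z)|\ge(1+\eta/2)|z|$ for $|z|\le1/2$. In particular, $|g(z)|\ge1/2+\eta/4$ for $|z|\ge1/2$. One step therefore leaves the set $\{|z|\ge1/2\}$ with probability $e^{-\Omega(m)}$.

Put $V(z)=\min\{1,H/(\sqrt m|z|)\}$, with $V(0)=1$, where $H$ is a large constant depending on $\eta$. We claim that for some $\theta<1$ and all large $m$,

$$\mathrm E[V(M_{t+1})\mid M_t=z]\le\theta V(z)\qquad\text{whenever }|z|<1/2. \tag{4}$$

Write $|z|=yH/\sqrt m$. If $y\ge1$, the deviation bound with $s=\eta|z|/4$ bounds the left side by

$$\frac1{(1+\eta/4)y}+2e^{-a\eta^2H^2y^2/16}.$$

For large $H$ this is at most $\theta/y$, with $\theta<1$ independent of $y$.

If $y<1$, condition also on the wiring and on layer $t$. The variables of the next layer are then independent, with variances at least $\eta$. By the Berry–Esseen theorem, $|M_{t+1}|\ge2H/\sqrt m$ with probability bounded below by a positive constant. On this event $V(M_{t+1})\le1/2$, and (4) follows.

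For large $m$, we have $V\ge2H/\sqrt m$ on $\{|z|<1/2\}$. By (4), the chain stays in this set through all layers with probability at most $\theta^{D-1}\sqrt m/(2H)$. It returns to the set after leaving it with probability at most $De^{-\Omega(m)}$. Hence some fixed wiring has

$$\kappa(|M_D|<1/2)\le e^{-\Omega(D)}.$$

Let $f$ be the sign of $M_D$. By symmetry, $\operatorname{Var}_\kappa f=1$. One Gibbs step can change $f$ only if $|M_D|=1/m$, so $\mathcal E(f)\le2\kappa(|M_D|<1/2)$. Neither fact is affected by isolated variables. □

## 5 Conclusions

We have shown that, for a fixed positivity constant and bounded dimension, compositional models of polynomial resistance can be learned in polynomial time without recovering their persegrams. This includes all such models of logarithmic depth and bounded degree.

The result has limits. The output is a sampler, and it provides neither an order nor normalized probabilities. The exponent of the polynomial depends on the fixed constants and is not small. Theorem 1 concerns the model itself, and not its conditional distributions given arbitrary evidence. Finally, Theorem 3 restricts only the Gibbs sampler. We do not settle whether some other algorithm learns all positive networks of bounded degree and arbitrary depth in polynomial time.

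## Appendix: Proof of Theorem 1

We construct a random process, the *sweep*, which changes one variable at a time and ends in a fresh sample from $\kappa$. It uses the factorization (1), but serves only for the analysis.

Besides its value $x_v$, each variable keeps a vector $y_v$ of *copies* of its parents' values. Initially all copies are correct, that is, $y_v=x_{pa(v)}$.

The sweep has one step for each trail. Trails are taken in decreasing order of their first terms. Trails with the same first term are taken lexicographically, each before its extensions. The steps are as follows.

- In step $(v)$, redraw $x_v$ from $q_v(\cdot\mid y_v)$.
- In step $(v_0,\dots,u,v)$, replace the copy of $x_u$ in $y_v$ by the current $x_u$. Let $\mu$ and $\mu'$ be $q_v(\cdot\mid y_v)$ before and after this replacement. Keep $x_v$ with probability $\min\{1,\mu'(x_v)/\mu(x_v)\}$. Otherwise redraw it proportionally to $(\mu'-\mu)^+$.

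Different steps use independent randomness. The second rule is the maximal coupling: it turns a value with law $\mu$ into one with law $\mu'$, and changes it with probability $d_{TV}(\mu,\mu')\le c_{uv}$. A trail is *effective* if its step changes $x$.

For the network of Example 1, the order of steps is

$$(4),\ (3),\ (3,4),\ (2),\ (2,4),\ (1),\ (1,2),\ (1,2,4),\ (1,3),\ (1,3,4).$$

**Lemma 2** *(a) Consider the moment just before step $p=(v_0,\dots,v_j)$, and let $z$ be a child of $u$. If $u=v_i$ for some $i<j$ and step $(v_0,\dots,v_i,z)$ has not yet been performed, then the copy of $x_u$ held by $z$ is the value that $x_u$ had just before step $(v_0,\dots,v_i)$. In all other cases the copy is correct.*

*(b) At the end of the sweep, all copies are correct.*

*(c) Every initial segment of an effective trail is effective.*

**Proof** The steps of a trail and of all its extensions are consecutive; call them its *block*. Fix $u$. No trail visits $u$ twice, so the blocks of the trails ending at $u$ are disjoint. The value $x_u$ can change only in the first step of such a block. Each child of $u$ updates its copy of $x_u$ exactly once in the rest of that block, and never outside these blocks. Hence all copies of $x_u$ are correct before and after each such block. This gives (a) and (b).

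If $(v_0,\dots,v_{j-1})$ is not effective, then by (a) the copy updated in step $p$ is already correct. That step changes nothing, and (c) follows by induction. □

Let $\mathcal F_v$ be the $\sigma$-algebra generated by the initial values of $x_1,\dots,x_{v-1}$ and by the randomness of all steps ending at $1,\dots,v-1$, over the entire sweep.

**Lemma 3** *The whole histories of $x_1,\dots,x_{v-1}$ and of $y_v$ are $\mathcal F_v$-measurable. For any fixed initial configuration, at every moment after step $(v)$, the conditional law of $x_v$ given $\mathcal F_v$ is $q_v(\cdot\mid y_v)$, with the current $y_v$. If the initial configuration is drawn from $\kappa$, this holds at every moment of the sweep.*

**Proof** The order of steps is deterministic. The history of $y_v$ is a function of the histories of the parents of $v$. The history of $x_v$ is a function of its initial value, the history of $y_v$ and the randomness of the steps ending at $v$. Measurability follows by induction on $v$.

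Given $\mathcal F_v$, the value $x_v$ thus evolves by a fixed sequence of transition kernels. Step $(v)$ establishes the stated law, and all other steps preserve it. If the initial configuration has law $\kappa$, the stated law holds at the start by (1). □

**Proof of Theorem 1.** Call a trail *light* if $r(p)\le R$. We proceed in four steps:

**A** from every start, the sweep ends with law $\kappa$, and usually its effective trails are few and light;

**B** from a start with law $\kappa$, it does not visit any configuration too often;

**C** the change of a function along the sweep is bounded in terms of $\mathcal E$;

**D** this bounds the variance.

**Step A.** Fix the initial configuration. By Lemmas 2(b) and 3, the final configuration has law $\kappa$.

Step $(v)$ precedes all other steps ending at $v$, because these have smaller first terms. So, by Lemma 3, a trail $(v_0,\dots,v_i)$ with $i\ge1$ is effective with conditional probability at most $c_{v_{i-1}v_i}$ given $\mathcal F_{v_i}$. Whether its shorter initial segments are effective is $\mathcal F_{v_i}$-measurable. Lemma 2(c) and successive conditioning give

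$$\Pr(p\text{ is effective})\le w(p). \tag{5}$$

Let $F(u)$ be the sum of $w(p)/r(p)$ over the trails starting at $u$. Then

$$F(u)=\frac{1+\sum_v c_{uv}F(v)}{r(u)} .$$

Since $r(u)\ge1+\sum_v c_{uv}$, downward induction on $u$ gives $F(u)\le1$. Consequently,

$$\sum_{p\text{ light}}w(p)\le nR. \tag{6}$$

Let $\mathcal G$ be the event that all effective trails are light and that there are at most $8nR$ of them. By (5) and Definition 3, some effective trail fails to be light with probability at most $1/8$. By (5), (6) and Markov's inequality, more than $8nR$ light trails are effective with probability at most $1/8$. Thus $\Pr(\mathcal G)\ge3/4$ from every start.

**Step B.** Now draw the initial configuration from $\kappa$. We show that for every trail $p=(v_0,\dots,v_j)$ and every configuration $\xi$,

$$\Pr(p\text{ is effective, and }x=\xi\text{ just before step }p)\le w(p)\,r(p)\,\kappa(\xi). \tag{7}$$

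For $i<j$, let $a_i$ be the value of $x_{v_i}$ just before step $(v_0,\dots,v_i)$. There are at most $\gamma^{-j}$ possible vectors $a$; fix one. By Lemma 2(a), the data $p,\xi,a$ determine all copies just before step $p$. Denote them by $\bar y_z$. Each $\bar y_z$ differs from $\xi_{pa(z)}$ only at parents lying on $p$.

The part of the event in (7) with this vector $a$ is contained in $\bigcap_z E_z$, where

- for $z=v_i$, the event $E_z$ says that $(v_0,\dots,v_i)$ is effective;
- for $z$ not on $p$, it says that $x_z=\xi_z$ and $y_z=\bar y_z$ just before step $p$.

Each $E_z$ is $\mathcal F_{z+1}$-measurable. By Lemma 3, its conditional probability given $\mathcal F_z$ is at most $c_{v_{i-1}v_i}$ when $z=v_i$ with $i\ge1$, and at most $q_z(\xi_z\mid\bar y_z)$ when $z$ is not on $p$. Therefore

$$\Pr\Bigl(\bigcap_z E_z\Bigr)\le w(p)\prod_{z\notin p}q_z(\xi_z\mid\bar y_z).$$

Changing the value of one parent $u$ changes an entry of $q_z$ by at most $c_{uz}$, and hence multiplies it by at most $1+c_{uz}/\gamma$. Moreover, the $j+1$ factors of (1) belonging to the terms of $p$ are each at least $\gamma$. It follows that

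$$\prod_{z\notin p}q_z(\xi_z\mid\bar y_z)\le\kappa(\xi)\,\gamma^{-j-1}\prod_{u\in p}\prod_z\Bigl(1+\frac{c_{uz}}\gamma\Bigr).$$

Summation over $a$ proves (7).

**Step C.** By (1), $\kappa(a\mid x_{-v})$ is proportional to $q_v(a\mid x_{pa(v)})h(a)$, where $h(a)$ is the product of the factors of the children of $v$. Any two values of $h$ have ratio at most $\prod_z(1+c_{vz}/\gamma)$. Hence

$$\kappa(a\mid x_{-v})\ge\frac{\gamma}{\prod_z(1+c_{vz}/\gamma)}\ge\frac1{r(v)}\ge\frac1R .$$

For a real function $f$, put $\Delta(x)=\max_{v,a}(f(x^{v,a})-f(x))^2$. Then

$$\sum_x\kappa(x)\Delta(x)\le2nR\,\mathcal E(f). \tag{8}$$

Let $x'$ be the final configuration of the sweep, and put

$$J(x)=\mathrm E\bigl[\mathbf 1_{\mathcal G}\,(f(x')-f(x))^2\ \big|\ \text{start at }x\bigr].$$

On $\mathcal G$, the difference $f(x')-f(x)$ is a sum of at most $8nR$ increments, one for each effective trail, and all these trails are light. We apply in turn the Cauchy–Schwarz inequality, (7), (6) and (8):

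$$\begin{aligned}
\sum_x\kappa(x)J(x)&\le8nR\sum_{p\text{ light}}w(p)\,r(p)\sum_\xi\kappa(\xi)\Delta(\xi)\\
&\le8nR\cdot nR\cdot R\cdot2nR\,\mathcal E(f)\\
&=16\,n^3R^4\,\mathcal E(f).
\end{aligned}$$

**Step D.** Let $Q_x(\xi)$ be the probability that the sweep started at $x$ ends at $\xi$ and that $\mathcal G$ occurs. By Step A, $Q_x\le\kappa$ pointwise, and $Q_x$ has total mass at least $3/4$. For any two configurations $x,z$, therefore,

$$\sum_\xi\min\{Q_x(\xi),Q_z(\xi)\}\ge\sum_\xi\bigl(Q_x(\xi)+Q_z(\xi)-\kappa(\xi)\bigr)\ge\frac12 .$$

Multiply the inequality

$$(f(x)-f(z))^2\le2(f(x)-f(\xi))^2+2(f(z)-f(\xi))^2$$

by $\min\{Q_x(\xi),Q_z(\xi)\}$ and sum over $\xi$. This gives

$$\tfrac12(f(x)-f(z))^2\le2J(x)+2J(z).$$

Averaging over independent $x,z$ with law $\kappa$, and using Step C, we obtain

$$\operatorname{Var}_\kappa f\le4\sum_x\kappa(x)J(x)\le64\,n^3R^4\,\mathcal E(f).\qquad\square$$
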